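# Short Proofs of Two Properties of a Cutting Plane Method for Semidefinite Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Krishnan and Mitchell studied linear cutting planes for a semidefinite program with $k$ dual variables whose constraint matrices have the identity in their span. They showed that, where the dual slack matrix has nullity $r$, a cut obtained from a simple smallest eigenvalue of an auxiliary matrix defines a tangent space of dimension at least $k-r$. We give a short proof that uses only compactness and the continuity of eigenvalues. It determines the dimension exactly, and it extends to almost every auxiliary matrix, whether or not the eigenvalue is simple. We also prove their complexity bounds from first principles, in real arithmetic and given the usual inner and outer radii. This includes an analysis of the volumetric cutting plane method that needs neither the Hessian of the barrier nor self-concordance.

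**Keywords:** Semidefinite programming, cutting plane methods, tangent space, volumetric barrier.

## 1 Introduction

A semidefinite constraint is an infinite family of linear inequalities, and a cutting plane method generates members of this family as they are needed. Krishnan and Mitchell [8] asked how strong these cuts can be and how much the resulting method costs. The revised version of their report [13] names the design of the cuts as its primary focus, so we regard their dimension bound, Theorem 15, as the main theorem. All numbering and all comments below refer to the 2003 version [8].

We set up the problem in §2 and prove the dimension bound in §3. The proof in [8] passes through a Schur complement estimate, a description of the cone of tangents by distances, a study of the dual cone, semidefinite duality, and a perturbation argument. We keep the direction and the subspace used in that last step, and we need none of the earlier machinery. What remains is one compactness argument and a count of negative eigenvalues.

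The same count closes a gap. It is asserted in [8] that a random choice makes the relevant eigenvalue simple almost surely, so that a cut of dimension at least $k-r$ is always available. The assertion can fail, as we show in §4. Theorem 2 shows that the conclusion is true nonetheless, under the same assumption on the identity matrix.

The other principal result of [8] is the complexity bound in their Theorem 6. Its difficulty lies in the volumetric method of Vaidya [14], which is quoted there. The analyses in [14] and Anstreicher [1] control the Hessian of the volumetric barrier along Newton steps. The exposition of Bubeck [2] works with exact centers and appeals to self-concordance. Later methods [4, 7, 9, 10] use modified barriers or approximate leverage scores, and some are faster than the method considered here. In §5 we give a complete analysis, including the recentering, in three short lemmas.

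Several ingredients are known. Lemma 1 is the standard formula for the cone of tangents (see Shapiro [12]), and we prove it by the usual argument for Finsler's lemma [5]. Ramana and Goldman [11] describe the faces of a spectrahedron by nullspace equations, and Di Rocco, Sturmfels and Sverrisdóttir [3] count dimensions with the same equations over the complex numbers. In §5, the barrier and the rules for adding and dropping constraints are Vaidya's. Estimates like Lemma 2(a), and tolerances that scale with the smallest leverage score, appear in [1, 14]. The convexity used in Lemma 2(b) is classical and is also exploited by Obozov and Gasnikov [10]. None of our proofs relies on a result of these papers.

**Notation:** We write $X\succeq0$ for a symmetric positive semidefinite matrix, and $A\bullet X=\mathrm{tr}(AX)$. The all-ones vector is $e$, and the coordinate vectors are $e_i$. Unmarked norms are Euclidean. The dimension of a convex cone is the dimension of its linear span.

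## 2 Cutting planes for semidefinite programming

Let $C,A_1,\dots,A_k$ be symmetric $n\times n$ matrices. Write $\mathcal A(X)=(A_i\bullet X)_{i=1}^k$ and $\mathcal A^Ty=\sum_i y_iA_i$. We consider

$$\max\ b^Ty\quad\text{subject to}\quad S(y):=C-\mathcal A^Ty\succeq0,\tag{SDD}$$

with feasible region $Y$. The following assumption is used in §3 and §4.

**Assumption 1** *There is a vector $\hat y$ with $\mathcal A^T\hat y=I$.*

This follows from the hypothesis in [8] that the trace is constant on the nonempty affine space $\{X:\mathcal A(X)=b\}$. That hypothesis makes $I$ orthogonal to the kernel of $\mathcal A$, and so puts it in the range of $\mathcal A^T$.

Fix $\check y\in Y$ such that $\check S=S(\check y)$ has nullity $r\ge1$. In the algorithm of [8], this point is obtained from an infeasible iterate $\bar y$ as $\check y=\bar y+\lambda_{\min}(S(\bar y))\hat y$. The *cone of tangents* at $\check y$ is

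$$T=\mathrm{cl}\{d:\check y+td\in Y\text{ for some }t>0\}.$$

If the inequality $v^Ty\le v^T\check y$ is valid for $Y$, the *tangent space* that it defines is the cone

$$F(v)=\{d\in T:v^Td=0\}.$$

Let the columns of $Q$ be an orthonormal basis of the nullspace of $\check S$, and define the $r\times r$ matrix

$$B(d)=Q^T(\mathcal A^Td)Q.$$

Then $B(\hat y)=I$. Given $g\in\mathbb R^k$, Krishnan and Mitchell select a cut by solving

$$\min\{g^Tv:\ v=\mathcal A(QXQ^T),\ \hat y^Tv=1,\ X\succeq0\}.\tag{SP}$$

The dual problem is $\max\{z:zI\preceq B(g)\}$. Their Theorem 15 assumes that its optimal slack matrix has nullity one. In other words, the smallest eigenvalue of $B(g)$ is simple.

## 3 The dimension of the tangent space

### 3.1 The cone of tangents

**Lemma 1** *Under Assumption 1, $T=\{d:B(d)\preceq0\}$.*

**Proof:** If $\check y+td\in Y$ with $t>0$, then $-tB(d)=Q^TS(\check y+td)Q\succeq0$. Taking the closure gives one inclusion.

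Suppose $B(d)\prec0$. The unit vectors $x$ with $x^T(\mathcal A^Td)x\ge0$ form a compact set that misses the nullspace of $\check S$. On this set $x^T\check Sx$ is bounded away from zero, so $x^T\check Sx\ge t\,x^T(\mathcal A^Td)x$ there for some $t>0$. The same inequality is trivial for all other unit vectors. Hence $\check y+td\in Y$. If only $B(d)\preceq0$, apply this to $d-\epsilon\hat y$ and let $\epsilon\downarrow0$. $\square$

### 3.2 When the smallest eigenvalue is simple

Let $z$ be the smallest eigenvalue of $B(g)$, with a unit eigenvector $u$. Put

$$v=\mathcal A(Quu^TQ^T),\qquad L=\{d:B(d)u=0\}.\tag{1}$$

The subspace $L$ is defined by $r$ linear equations, so $\dim L\ge k-r$. The next theorem contains Theorem 15 of [8].

**Theorem 1** *Suppose that Assumption 1 holds and that $z$ is simple. Then $v$ is the unique cut given by (SP), the inequality $v^Ty\le v^T\check y$ is valid for $Y$, and $F(v)$ spans $L$. In particular, $\dim F(v)\ge k-r$.*

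**Proof:** Since $d^T\mathcal A(QXQ^T)=B(d)\bullet X$, problem (SP) minimizes $B(g)\bullet X$ over $X\succeq0$ of trace one. The only minimizer is $uu^T$, because $B(g)-zI\succeq0$ has nullspace spanned by $u$.

We have $v^Td=u^TB(d)u$. By Lemma 1 this is nonpositive on $T\supseteq Y-\check y$, and it vanishes at $d\in T$ exactly when $B(d)u=0$. Thus the inequality is valid and $F(v)=T\cap L$.

The direction $d_0=z\hat y-g$ lies in $L$, and $B(d_0)=zI-B(g)$ has $r-1$ negative eigenvalues. For $d\in L$ near $d_0$, the matrix $B(d)$ still has $r-1$ negative eigenvalues, and the remaining one is zero because $B(d)u=0$. So $d\in T$. Hence $F(v)$ contains a nonempty open subset of $L$. $\square$

This completes the proof of the main theorem. It also gives the exact dimension:

$$\dim F(v)=k-\mathrm{rank}\,[\,Q^TA_1Qu\ \ \cdots\ \ Q^TA_kQu\,].$$

### 3.3 General values for the multiplicity

To handle multiple eigenvalues, we count distinct eigenvalues instead.

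**Theorem 2** *Suppose that Assumption 1 holds. For every $g$ outside the zero set of a nonzero polynomial, and every unit eigenvector $u$ for the smallest eigenvalue of $B(g)$, the vector $v$ in (1) gives a valid inequality and $F(v)$ spans $L$. In particular, $\dim F(v)\ge k-r$.*

**Proof:** Let $p$ be the largest number of distinct eigenvalues of any matrix $B(d)$. The matrix $B(g)$ attains this number exactly when $I,B(g),\dots,B(g)^{p-1}$ are linearly independent. Their Gram determinant is therefore a nonzero polynomial in $g$. Take $g$ outside its zero set.

The second paragraph of the previous proof did not use simplicity, so the inequality is valid and $F(v)=T\cap L$. For $d\in L$ near $d_0=z\hat y-g$, the matrix $B(d)$ has at least $p-1$ distinct negative eigenvalues, since $B(d_0)$ does. It also has the eigenvalue zero. By the choice of $p$ it has no others, so $d\in T$. Again $F(v)$ contains a nonempty open subset of $L$. $\square$

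Thus a Gaussian vector $g$ and one $r\times r$ eigenvector computation give a cut of dimension at least $k-r$ with probability one. This cut separates the iterate $\bar y$ of §2, because $v^T(\bar y-\check y)=-\lambda_{\min}(S(\bar y))>0$.

## 4 Examples of the tangent space

**Example 1** Let $C=0$, let the $A_i$ be a basis of the symmetric matrices, and take $\check y=0$. Then $r=n$, and $d\mapsto B(d)u$ maps onto $\mathbb R^r$. The dimension in Theorem 1 is exactly $k-r$, so the bound is sharp.

**Example 2** As in [8, §7.2], let $k=n\ge3$, $C=ee^T-I$, $A_i=-e_ie_i^T$ and $\check y=e$. The nullspace of $\check S$ is $e^\perp$, so $k-r=1$. For $g=e_1+e_2$ we have $x^T(\mathcal A^Tg)x=-x_1^2-x_2^2$. Among unit vectors in $e^\perp$, this is minimized only at $\pm(e_1-e_2)/\sqrt2$. So $L$ consists of the $d$ for which $d_1e_1-d_2e_2$ is a multiple of $e$, that is, $d_1=d_2=0$. Theorem 1 gives the dimension $n-2$, which was found in [8] by a separate calculation.

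**Example 3** In any instance, replace $C$ by $C\oplus C$ and each $A_i$ by $A_i\oplus A_i$. This preserves all the assumptions of [8], but every eigenvalue of every $B(g)$ now has even multiplicity. The smallest eigenvalue is never simple, contrary to the remark following Theorem 15 of [8]. Theorem 2 still applies.

## 5 The complexity of the cutting plane approach

This section is independent of §3 and does not use Assumption 1. We count real arithmetic operations, comparisons and square roots at unit cost.

### 5.1 The oracle

**Assumption 2** *We are given $R\ge\rho>0$ such that $Y_R=\{y\in Y:\|y\|\le R\}$ contains an optimal solution $y^*$ and a ball of radius $\rho$.*

Such radii exist under the strict feasibility assumption of [8]. For $0<\epsilon\le1/2$, call $y\in Y_R$ an *$\epsilon$-solution* if $b^Ty\ge b^Ty^*-2\epsilon R\|b\|$, and put

$$\ell=\ln\frac{R}{\rho\epsilon}.$$

The dependence on $R/\rho$ is suppressed in [8], where this factor is written $\log(1/\epsilon)$. Shrinking the ball toward $y^*$ by the factor $\epsilon$ gives a ball $\Gamma$ of radius $\epsilon\rho$ that consists of $\epsilon$-solutions.

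At a query point $y$, the oracle returns a nonzero vector $a$ by the first applicable rule:

- If $\|y\|>R$, return $a=y$.
- If $x^TS(y)x<0$ for some $x$, return $a=\mathcal A(xx^T)$. This is nonzero because $Y$ is nonempty.
- Otherwise record $y$ and return $a=-b$. If $b=0$, stop instead.

In each case,

$$a^Ty'\le a^Ty\quad\text{for all }y'\in\Gamma,\text{ unless }y\text{ is an }\epsilon\text{-solution}.\tag{2}$$

To find $x$, perform symmetric Gaussian elimination on positive diagonal pivots until none remains. If the remaining block is empty or zero, then $S(y)\succeq0$. Otherwise its quadratic form is negative at some $e_i$ or $e_i\pm e_j$, and undoing the elimination gives $x$. An eigenvector for a negative eigenvalue, as in [8], serves equally well. A call costs $O(kn^2+n^3)$ operations.

### 5.2 The volumetric barrier

Let $P$ be the open polyhedron defined by $s_i(y):=c_i-a_i^Ty>0$ for $i=1,\dots,m$, where the $a_i$ are nonzero and span $\mathbb R^k$. At $y\in P$, put

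$$\bar a_i=\frac{a_i}{s_i(y)},\qquad H=\sum_i\bar a_i\bar a_i^T,\qquad V(y)=\tfrac12\ln\det H,\qquad\sigma_i=\bar a_i^TH^{-1}\bar a_i.$$

The *scores* $\sigma_i$ are positive and sum to $k$. For a step $h$, put $\xi_i=\bar a_i^Th$, so that $s_i(y+h)=(1-\xi_i)s_i(y)$. Fix $\delta=10^{-8}$ and define

$$\|h\|_\sigma^2=\sum_i\sigma_i\xi_i^2,\qquad\lambda=\max\{\sigma^T\xi:\|h\|_\sigma=1\},\qquad\mu=\min\{\delta,\sigma_1,\dots,\sigma_m\}.$$

**Lemma 2** *(a) $\|\xi\|_\infty\le\mu^{-1/4}\|h\|_\sigma$.*

*(b) The function $V$ is convex on $P$. If $\|h\|_\sigma\le\mu^{1/4}/10$, then $y+h\in P$ and*

$$\tfrac13\|h\|_\sigma^2\ \le\ V(y+h)-V(y)-\sigma^T\xi\ \le\ 2\|h\|_\sigma^2.$$

**Proof:** By the Cauchy–Schwarz inequality,

$$\xi_j^2\le\sigma_j\,h^THh=\sigma_j\sum_i\xi_i^2\le\frac{\sigma_j}{\mu}\|h\|_\sigma^2.\tag{3}$$

Multiplying by $\sigma_j\xi_j^2\le\|h\|_\sigma^2$ gives (a).

For $t>0$ in $\mathbb R^m$, let $W(t)=\frac12\ln\det\sum_it_i\bar a_i\bar a_i^T$. Its gradient at $t=e$ is $\sigma/2$, and it is concave because $\ln\det$ is. By the Cauchy–Binet formula, the determinant is a polynomial in $t$ with nonnegative coefficients, so $W$ is convex in the variables $\ln t_i$. The two tangent inequalities at $e$, evaluated at $t_i=(1-\xi_i)^{-2}$, give

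$$-\sum_i\sigma_i\ln(1-\xi_i)\ \le\ V(y+h)-V(y)\ \le\ \tfrac12\sum_i\sigma_i\big((1-\xi_i)^{-2}-1\big)$$

whenever $y+h\in P$. The left side is at least $\sigma^T\xi$, which is linear in $h$. So $V$ has a supporting affine function at every point and is convex.

Under the hypothesis of (b), part (a) gives $|\xi_i|\le1/10$. In this range,

$$-\ln(1-\xi_i)\ge\xi_i+\tfrac13\xi_i^2,\qquad\tfrac12\big((1-\xi_i)^{-2}-1\big)\le\xi_i+2\xi_i^2.\qquad\square$$

### 5.3 The algorithm

Start at $y=0$ with the $2k$ constraints $|y_j|<R$. In each iteration, apply the first applicable rule:

1. **Center:** If $\lambda>\mu^{3/4}$, move to $y+h$, where $h$ minimizes $\sigma^T\xi$ subject to $\|h\|_\sigma=\mu^{3/4}/4$.
2. **Drop:** If $\mu<\delta$, delete a constraint with score $\mu$.
3. **Add:** Obtain $a$ from the oracle at $y$. Add the constraint $a^Ty'<a^Ty+s$, where $s>0$ and $s^2=(\frac1{4\delta}-1)\,a^TH^{-1}a$.

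By the Sherman–Morrison formula, the new constraint has score $4\delta$.

**Lemma 3** *A drop lowers $V(y)$ by at most $\delta$, and an addition raises it by at least $2\delta$. After either operation, the new system satisfies $\lambda\le10\mu^{3/4}$.*

**Proof:** Mark the systems with and without the constraint by $+$ and $-$. Let $\theta$ be its score in the larger system, so $\theta=\mu$ for a drop and $\theta=4\delta=4\mu$ for an addition. Removing its rank-one term gives

$$(1-\theta)H_+\preceq H_-\preceq H_+,\qquad\det H_-=(1-\theta)\det H_+.$$

In particular, $H$ remains invertible. Since $\theta/2\le-\frac12\ln(1-\theta)\le\theta$, the first claim follows.

The other scores satisfy $(1-\theta)\sigma_i^-\le\sigma_i^+\le\sigma_i^-$, and both score vectors sum to $k$. Use primes for the new system, and give an absent constraint the score zero. Then $\|\sigma'-\sigma\|_1=2\theta\le8\mu$, and

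$$\mu'\ge(1-\theta)\mu,\qquad\|h\|_{\sigma'}^2\ge(1-\theta)\|h\|_\sigma^2.$$

These two bounds are immediate for an addition. For a drop, the remaining scores do not decrease, and by (3) the lost term $\sigma_j\xi_j^2$ is at most $\theta\|h\|_\sigma^2$.

Put $\kappa=1.01>(1-\theta)^{-1}$ and let $\|h\|_{\sigma'}=1$. Then $\|h\|_\sigma\le\kappa$, and Lemma 2(a) for the larger system gives $\|\xi\|_\infty\le\kappa\mu^{-1/4}$. Rule 1 did not apply, so $\lambda\le\mu^{3/4}$. Hence

$$\sigma'^T\xi\le\sigma^T\xi+8\mu\|\xi\|_\infty\le9\kappa\mu^{3/4}\le10(\mu')^{3/4}.\qquad\square$$

**Lemma 4** *Suppose $\lambda\le10\mu^{3/4}$ at $y$. Then $V\ge V(y)-100\mu^{3/2}$ throughout $P$. Starting from $y$, rule 1 is applied fewer than $1600$ times in succession.*

**Proof:** Put $\Lambda=10\mu^{3/4}$, so that $3\Lambda\le\mu^{1/4}/10$. For $t=\|h\|_\sigma\le3\Lambda$, Lemma 2(b) gives

$$V(y+h)-V(y)\ge t^2/3-\Lambda t\ge-\Lambda^2.$$

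The middle expression vanishes at $t=3\Lambda$. By convexity, $V(y+h)\ge V(y)$ for all larger steps in $P$. This proves the first claim.

Consider a centering step from a point where the parameter $\mu$ has the value $\nu$. By Lemma 2(b), it stays in $P$ and lowers $V$ by more than $\nu^{3/2}/4-\nu^{3/2}/8=\nu^{3/2}/8$. By Lemma 2(a), it multiplies each slack by a factor in $[1-\eta,1+\eta]$, where $\eta=\sqrt\delta/4$. So it multiplies each score by at least

$$(1-\eta)^2/(1+\eta)^2\ge1-4\eta=1-10^{-4}.$$

During the first $1600$ steps we therefore have $\nu\ge0.84\mu$, and so $\nu^{3/2}\ge\mu^{3/2}/2$. That many steps would lower $V$ by more than $100\mu^{3/2}$, which is impossible. $\square$

We can now prove Theorem 6 of [8], with the dependence on the radii made explicit.

**Theorem 3** *Under Assumption 2, the volumetric algorithm finds an $\epsilon$-solution in $O((kn^3+k^2n^2+k^4)\ell)$ operations. The ellipsoid algorithm finds one in $O((k^2n^3+k^3n^2+k^4)\ell)$ operations.*

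**Proof:** Initially $\lambda=0$ by symmetry, and $V(0)\ge-k\ln R$. By Lemmas 3 and 4, each drop or addition is followed by fewer than $1600$ centering steps, which lower $V$ by at most $100\delta^{3/2}=\delta/100$ in total. At most $N+2k$ drops precede oracle call $N+1$, so this call occurs within $O(N+k)$ iterations.

At an oracle call every score is at least $\delta$, so $m\le k/\delta$. Thus $m=O(k)$ throughout. The solution of

$$\Big(\sum_i\sigma_i\bar a_i\bar a_i^T\Big)h=-\sum_i\sigma_i\bar a_i$$

gives both the direction in rule 1 and $\lambda=\|h\|_\sigma$. An iteration therefore costs $O(k^3)$ operations apart from the oracle.

Suppose that none of the first $N$ queries is an $\epsilon$-solution, and let $y$ be the next query. Summing the changes in $V$ gives

$$V(y)\ge-k\ln R+1.99\,\delta N-1.01\,\delta(N+2k).$$

By (2), the center $y^\circ$ of $\Gamma$ has $s_i(y^\circ)\ge\epsilon\rho\|a_i\|$ for every $i$. So the trace of $H$ at $y^\circ$ is at most $k/(\delta\epsilon^2\rho^2)$. Lemma 4 and the arithmetic–geometric mean inequality give

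$$V(y)-\frac{\delta}{100}\le V(y^\circ)\le k\ln\frac1{\epsilon\rho\sqrt\delta}.$$

Comparing the two bounds yields $0.98\,\delta N\le k(\ell+10)$. We stop once the number of calls exceeds this bound and return the best recorded point. This takes $O(k\ell)$ iterations of cost $O(kn^2+n^3+k^3)$ each.

For the ellipsoid algorithm we include the classical argument (see [6]). Start with the ball $\|y\|\le R$ and always query the center. Choose coordinates in which the current ellipsoid is the unit ball and the cut retains $x_1\ge0$. With $t=1/(2k)$, the retained points satisfy $\|x\|^2-2t\,x_1(1-x_1)\le1$, and hence

$$(1+2t)\Big(x_1-\frac{t}{1+2t}\Big)^2+\sum_{i>1}x_i^2\le1+t^2.$$

Take this as the next ellipsoid. The update is a rank-one modification and a rescaling, and it costs $O(k^2)$ operations. The volume is multiplied by

$$(1+t^2)^{k/2}(1+2t)^{-1/2}\le\exp\Big(\frac1{8k}-\frac1{4k}\Big)=\exp\Big(-\frac1{8k}\Big).$$

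By (2), the ellipsoid contains $\Gamma$ until an $\epsilon$-solution is queried. This must happen within $8k^2\ell+1$ calls, each of cost $O(kn^2+n^3+k^2)$ including the update. $\square$

## 6 Conclusions

When the identity is in the span of the constraint matrices, the bound $k-r$ has a simple explanation. Requiring $u$ to remain a null vector imposes $r$ linear equations, and the remaining eigenvalues stay negative under small perturbations. The results of §3 show that this determines the span of the tangent space, both when the smallest eigenvalue is simple and for almost every $g$.

The analysis in §5 rests on the fact that $\ln\det$ is concave in the weights of the constraints and convex in their logarithms. It gives the complexity stated in [8]. Its constants are far too large for computation, and it does not address bit complexity.
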